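# On the Bias of a Convex Combination of Local Constant Smoothers: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Mun and Kim (2006) combined five local constant estimates and stated that, for a shift depending only on the kernel and a weight, the conditional bias has order $h^4$. That statement is false as printed. We give a short proof of the correct expansion for every fixed weight and shift. The proof uses their smoothness assumptions and a tail condition that holds, for instance, for all compactly supported kernels and the Gaussian kernel. The claimed order holds exactly when one equation, in general involving the regression function and the design density, is satisfied. Under the same assumptions, a modified combination of the same five estimates has bias of order $h^4$, up to a sampling remainder, without that equation.

*Keywords*: Bias reduction; Counterexample; Kernel; Nadaraya-Watson estimator; Skewing.

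## 1. Introduction

Local constant and local linear estimators of a regression function $m$ have conditional bias of order $h^2$, where $h$ is the bandwidth. Choi and Hall (1998) lowered the order to $h^4$ by averaging three local linear fits centred at neighbouring points. Local constant fits (Nadaraya (1964)) need no matrix inversion, so an analogous construction for them is attractive when the design is sparse.

Mun and Kim (2006) proposed such an estimator, $\tilde m_C(x)$, with a weight $\lambda$ and a shift $l$. Their Theorem 2 asserts that

$$
Bias(\tilde m_C(x))=B_C(x)h^4+o_p\{h^4+(nh)^{-1/2}\} \tag{1}
$$

for an explicit constant $B_C(x)$ when $l=l_C=\{(2\lambda+1)\kappa_2/(2\lambda)\}^{1/2}$, where $\kappa_2$ is the variance of the kernel. **This assertion is false, so it cannot be proved as printed.** A term of order $h^2$ survives even for a quadratic $m$ and a uniform design. Cheng, Peng and Wu (2007) remarked that the method of Choi and Hall does not apply to local constant fits. We know of no earlier correction of (1), and of no argument for it other than the original one.

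We prove two results under the smoothness assumptions of Mun and Kim and a mild tail condition, which cannot simply be omitted. Theorem 1 is the corrected theorem. It expands the bias of their estimator for all fixed $\lambda,l>0$, with a smaller remainder than in (1), and determines exactly when an expansion of the form (1) holds. Theorem 2 shows that a modified combination of the same five estimates always has an expansion of that form under these assumptions, with no unknown quantity in its definition.

Section 2 explains the method and its sources. Section 3 contains the theorems and counterexamples, and Section 4 has some closing comments. The theorems are proved in the Appendix.

## 2. Basic Concepts and Approaches

The argument of Mun and Kim (2006) expands six empirical kernel moments and divides the resulting series. It then expands the coefficients again at the shifted points and collects terms. It uses a fifth derivative of $m$ and a fourth derivative of the design density, neither of which is assumed. It also ends with a remainder $O_p\{(nh)^{-1/2}\}$, which is too large for (1).

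Two observations replace this calculation.

First, we subtract the target and its leading bias *inside* the local constant ratio. The numerator is then a single average, with mean of order $h^4$ and variance $O(h/n)$. Of the denominator we need only its limit, so no series is divided.

Second, the estimator is a symmetric five-point rule. We apply the rule to $m$ and to the leading bias as whole functions. Only two moments of the rule must be computed, and terms of order $h^3$ never appear.

Both devices are familiar. Centring a ratio is standard in kernel regression; see Fan (1993). Moment conditions on the coefficients of a combination underlie the generalized jackknife of Schucany and Sommers (1977), and Cheng, Peng and Wu (2007) use them for shifted smoothers. The modification in Theorem 2 borrows the idea of correcting for the local centre of mass of the design from Müller and Song (1993) and Mammen and Marron (1997). Data sharpening (Choi, Hall and Rousson (2000)) is a related way to reduce the bias of low-order smoothers.

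## 3. Estimators and Properties

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X$ has density $f$ and $m(z)=E(Y|X=z)$. Bias is conditional on $\mathbf X=(X_1,\dots,X_n)$. Write $K_h(v)=h^{-1}K(v/h)$ and $\kappa_j=\int u^jK(u)\,du$. We fix $x$ and use the following conditions.

- **(C1)** $E|Y|<\infty$ and $f(x)>0$. Near $x$, the function $m$ is $C^4$ and $f$ is $C^3$.
- **(C2)** $K$ is a bounded symmetric probability density with $\kappa_4<\infty$. Also $h\to0$ and $nh\to\infty$.
- **(C3)** Either $|u|^5K(u)\to0$ as $|u|\to\infty$, or $(1+|m|)f$ is bounded on the real line.

Conditions (C1) and (C2) spell out the setting of Mun and Kim (2006). Condition (C3), which they do not state, controls observations far from $x$. Example 3 shows that some such control is needed.

The local constant estimator is

$$
\hat m_C(t)=\frac{\sum_iK_h(X_i-t)Y_i}{\sum_iK_h(X_i-t)}.
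$$

We set it to zero if the denominator vanishes. At the points used below, this event has probability tending to zero.

Fix $\lambda,l>0$, and put

$$
w=\frac{2\lambda}{2\lambda+1},\qquad t_j=x+jlh\quad(j=-2,\dots,2).
$$

Let $L_1$ be the line that interpolates $\hat m_C$ at $t_1,t_2$, and $L_2$ the line that interpolates it at $t_{-1},t_{-2}$. The estimator of Mun and Kim is

$$
\tilde m_C(x)=\frac{\lambda L_1(x)+\hat m_C(x)+\lambda L_2(x)}{2\lambda+1}.
$$

Since $L_1(x)=2\hat m_C(t_1)-\hat m_C(t_2)$, and similarly for $L_2$,

$$
\tilde m_C(x)=\sum_{j=-2}^{2}a_j\hat m_C(t_j),\qquad a_0=1-w,\quad a_{\pm1}=w,\quad a_{\pm2}=-\frac w2. \tag{2}
$$

Near $x$, define

$$
b=\kappa_2\left(\frac{m'f'}{f}+\frac{m''}{2}\right),\qquad
c=\kappa_4\left(\frac{m'f'''}{6f}+\frac{m''f''}{4f}+\frac{m'''f'}{6f}+\frac{m^{(4)}}{24}\right)-\frac{\kappa_2\,b\,f''}{2f}.
$$

These are the $h^2$ and $h^4$ bias coefficients of $\hat m_C$. They also appear in Mun and Kim (2006), and we derive them afresh in the Appendix. By (C1), $b$ is $C^2$ and $c$ is continuous.

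Throughout, $R_n$ denotes any term of the form

$$
R_n=o_p(h^4)+O_p\{(h/n)^{1/2}\}.
$$

Because $(h/n)^{1/2}=h(nh)^{-1/2}$, every such term is $o_p\{h^4+(nh)^{-1/2}\}$.

**Theorem 1.** (Bias of $\tilde m_C(x)$) *Assume (C1)–(C3). For all fixed $\lambda,l>0$,*

$$
Bias(\tilde m_C(x))=A(x)h^2+B(x)h^4+R_n,
$$

*where*

$$
A=b-wl^2m'',\qquad B=c-wl^2b''-\frac7{12}wl^4m^{(4)}.
$$

*In particular, (1) holds with the constant $B(x)$ if*

$$
wl^2m''(x)=b(x). \tag{3}
$$

*If (3) fails and $h=n^{-1/9}$, then (1) fails for every choice of the constant.*

When $m'(x)f'(x)=0$, as for a uniform design, $l=l_C/\sqrt2$ solves (3). When $m''(x)\ne0$, a solution exists if and only if $b(x)/m''(x)>0$, and it is given by

$$
l^2=\frac{2\lambda+1}{2\lambda}\,\kappa_2\left\{\frac12+\frac{m'(x)f'(x)}{m''(x)f(x)}\right\}.
$$

The printed shift $l_C$ instead gives $wl^2=\kappa_2$, so that

$$
A=\kappa_2\left(\frac{m'f'}f-\frac{m''}2\right).
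$$

The decisive error in Mun and Kim (2006) is in the last step of their Appendix. They obtain the correct $h^2$ coefficient for each line, but the equation they then impose does not cancel it in the combination. That equation gives the shift suited to local *linear* fits; see equation (3) of Nishida (2017). Their constant $B_C$ must also be replaced, since it is not linear in $m$, whereas the bias for a fixed shift is.

**Example 1.** (The printed shift fails) Let $X$ be uniform on $[-1,1]$, $m(z)=1+z^2$, $x=0$ and $l=l_C$. Take any kernel allowed by (C2), and $h=n^{-1/9}$. Then $Bias(\tilde m_C(0))/h^2\to-\kappa_2$ in probability, while (1) requires the limit to be zero.

**Example 2.** (Every shift may fail) Let $f(z)=(1+z)/2$ on $[-1,1]$, $m(z)=1+z-z^2/2$ and $x=0$. Then $A(0)=\kappa_2/2+wl^2>0$ for all $\lambda,l>0$.

Example 2 shows that a general fourth-order result requires a change in the estimator. It is enough to move the point at which the two lines are evaluated. Let $\Delta$ be the value of (2) when each $Y_i$ is replaced by $X_i-x$, and define

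$$
m_C^*(x)=\frac{\lambda L_1(x-\Delta/w)+\hat m_C(x)+\lambda L_2(x-\Delta/w)}{2\lambda+1}.
$$

The lines are constructed as before, and the convex weights are unchanged. The displacement $\Delta$ does not involve the responses and introduces no new denominator.

**Theorem 2.** (Bias of $m_C^*(x)$) *Assume (C1)–(C3). Fix $\lambda>0$ and take $l=l_C/\sqrt2$. Then*

$$
Bias(m_C^*(x))=B^*(x)h^4+R_n,
$$

*where, with $q=f'/f$,*

$$
B^*=\frac1{24}\left(\kappa_4-6\kappa_2^2-\frac{7\kappa_2^2}{2w}\right)\left(m^{(4)}+4qm'''\right)+\frac{\kappa_4-5\kappa_2^2}{4}\,\frac{f''}{f}\,m''-\kappa_2^2\,qq'm'.
$$

The last example concerns the tail condition and is not used in the proofs.

**Example 3.** (Condition (C3) cannot be omitted) Let $x=0$, let $X$ be uniform on $[-3/2,3/2]$, and let $Y=m(X)$, where $m(z)=(z-1)^{-1/2}$ for $z>1$ and $m(z)=0$ otherwise. Let $K(u)$ equal a normalizing constant $\gamma$ when $|u|\in\bigcup_{k\ge1}[2^k,2^k+2^{-5k}]$, and zero otherwise. With $h=n^{-1/9}$, conditions (C1) and (C2) hold, and $A(0)=B(0)=0$.

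Consider $n=2^{9k}$ with $k$ large, and divide the numerator and denominator of each $\hat m_C(t_j)$ by $n$. All five denominators tend to $1/3$ in probability. The kernel centred at $t_j$ meets $(1,3/2]$ only within $[1+jlh,\,1+jlh+h^6]$.

For $j=0$, this interval contains $\{1+o_p(1)\}nh^6/3$ observations, each with weight $\gamma/h$ and response at least $h^{-3}$. That numerator therefore exceeds $\gamma h^2/4$ with probability tending to one. The other four numerators are nonnegative and have mean $O(h^6\cdot h^{-1}\cdot h^{-1/2})=o(h^4)$. Since $a_0>0$, the bias exceeds a positive multiple of $h^2$ with probability tending to one along this subsequence.

## 4. Concluding Remarks

The leading bias of a local constant smoother has a curvature part, $\kappa_2m''/2$, and a design part, $\kappa_2m'f'/f$. At order $h^2$, the five-point rule adds only a multiple of $m''$. A shift chosen from the kernel and the weight can therefore cancel the curvature part, but not the design part in general. Under (C1)–(C3), the displacement $\Delta$ removes the design part too.

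These results concern the conditional bias at an interior point. We have not studied the variance of $m_C^*(x)$, the choice of $\lambda$, or the behaviour near a boundary and in small samples.

## Appendix

**Proof of Theorem 1.** *Step 1: one estimate.* Let $t$ be any of the five points $t_j$. We show that

$$
E\{\hat m_C(t)|\mathbf X\}=m(t)+b(t)h^2+c(x)h^4+R_n. \tag{4}
$$

Put $V_i=X_i-t$ and $g(v)=m(t+v)-m(t)-b(t)h^2$. Whenever the denominator is positive,

$$
E\{\hat m_C(t)|\mathbf X\}-m(t)-b(t)h^2=\frac{n^{-1}\sum_iK_h(V_i)g(V_i)}{n^{-1}\sum_iK_h(V_i)}. \tag{5}
$$

Choose $\delta>0$ so that $f>0$ and the smoothness in (C1) holds on $[x-2\delta,x+2\delta]$. Take $n$ so large that $|t-x|\le\delta$. For $0\le k\le4$,

$$
\int_{|v|>\delta}|v|^kK_h(v)\,dv\le\delta^{k-4}h^4\int_{|u|>\delta/h}u^4K(u)\,du=o(h^4). \tag{6}
$$

We also have

$$
\int_{|v|>\delta}K_h(v)\{1+|v|+|m(t+v)|\}f(t+v)\,dv=o(h^4). \tag{7}
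$$

Under the first alternative of (C3), this holds because $\sup_{|v|>\delta}(1+|v|)K_h(v)=o(h^4)$ and $E|m(X)|<\infty$. Under the second, it follows from (6). By Markov's inequality, the terms with $|V_i|>\delta$ thus contribute $o_p(h^4)$ to the numerator and denominator of (5). Let $N$ and $D$ be the numerator and denominator without those terms.

For $|v|\le\delta$, $f(t+v)$ is bounded and $|g(v)|\le C(|v|+h^2)$, where $C$ denotes a constant independent of $n$. Since $K$ is bounded,

$$
ED\to f(x),\qquad Var(D)=O\{(nh)^{-1}\},\qquad Var(N)\le\frac Cn\int K_h(v)^2(v^2+h^4)\,dv=O(h/n).
$$

Hence $D\to f(x)$ in probability, and (4) will follow from $EN=f(x)c(x)h^4+o(h^4)$.

Write $m_k=m^{(k)}(t)/k!$ and $f_k=f^{(k)}(t)/k!$. For $|v|\le\delta$, Taylor's theorem gives

$$
\begin{aligned}
g(v)f(t+v)={}&\{(m_1f_1+m_2f_0)v^2-b(t)f_0h^2\}\\
&+\{(m_1f_3+m_2f_2+m_3f_1+m_4f_0)v^4-b(t)f_2h^2v^2\}\\
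&+(\text{an odd polynomial in }v)+r_n(v),
\end{aligned}
$$

with $|r_n(v)|\le(v^4+h^2v^2)\,\omega(v)$. By uniform continuity of $m^{(4)}$ and $f'''$, the function $\omega$ can be taken bounded and independent of $n$, with $\omega(v)\to0$ as $v\to0$. Three derivatives of $f$ suffice because $m(t+v)-m(t)=O(|v|)$.

To obtain $EN$, integrate this identity against $K_h$ over $|v|\le\delta$. The odd polynomial gives zero. The remainder gives $o(h^4)$, by the substitution $v=hu$ and dominated convergence. By (6), the two expressions in braces may be integrated over the whole line at a cost of $o(h^4)$. The first then gives zero, by the definition of $b$. The second gives $f(t)c(t)h^4$, by the definition of $c$. Since $f(t)c(t)\to f(x)c(x)$, this proves (4).

*Step 2: the five-point rule.* The weights in (2) are symmetric and satisfy

$$
\sum a_j=1,\qquad\sum a_jj^2=-2w,\qquad\sum a_jj^4=-14w.
$$

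Since $m$ is $C^4$ and $b$ is $C^2$, Taylor's theorem gives

$$
\begin{aligned}
\sum a_jm(t_j)&=m(x)-wl^2m''(x)h^2-\frac7{12}wl^4m^{(4)}(x)h^4+o(h^4),\\
\sum a_jb(t_j)&=b(x)-wl^2b''(x)h^2+o(h^2).
\end{aligned}
$$

Multiplying (4) at $t=t_j$ by $a_j$ and summing gives the stated expansion.

Equation (3) says that $A(x)=0$, in which case the expansion implies (1) with the constant $B(x)$. If $h=n^{-1/9}$, then $(nh)^{-1/2}=h^4$. The bias divided by $h^2$ then tends to $A(x)$ in probability, so (1) forces $A(x)=0$. ∎

**Proof of Theorem 2.** Functions written without an argument are evaluated at $x$. The average slope of the two lines is

$$
S=\frac{\hat m_C(t_2)-\hat m_C(t_1)+\hat m_C(t_{-1})-\hat m_C(t_{-2})}{2lh},
$$

and $m_C^*(x)=\tilde m_C(x)-\Delta S$. Since $wl^2=\kappa_2/2$, Theorem 1 gives

$$
Bias(\tilde m_C(x))=\kappa_2qm'h^2+Bh^4+R_n.
$$

The global assumptions on the response entered that proof only through (7), and the term $|v|$ in (7) covers the response $X-x$. The same expansion therefore gives

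$$
\Delta=\kappa_2qh^2+B_0h^4+R_n,
$$

where $B_0$ is the coefficient of $m'$ when $B$ is written as a linear form in $m',m'',m''',m^{(4)}$. In particular $\Delta=o_p(h)$, because $nh\to\infty$.

By (4) and Taylor's theorem,

$$
E(S|\mathbf X)=m'+dh^2+o(h^2)+R_n/h,\qquad d=\frac76l^2m'''+b'.
$$

The quantity $\Delta$ is a function of $\mathbf X$, and $\Delta R_n/h$ is again of the form $R_n$. Consequently

$$
Bias(m_C^*(x))=Bias(\tilde m_C(x))-\Delta E(S|\mathbf X)=(B-m'B_0-\kappa_2qd)h^4+R_n.
$$

It remains to evaluate the constant. Differentiating $b=\kappa_2(qm'+m''/2)$ and using $l^2=\kappa_2/(2w)$, we find

$$
\begin{aligned}
B-m'B_0={}&\frac{\kappa_4}{24}\left(m^{(4)}+4qm'''\right)+\frac{\kappa_4-\kappa_2^2}4\,\frac{f''}f\,m''\\
&-\kappa_2^2\left(q'm''+\frac{qm'''}2+\frac{m^{(4)}}4+\frac{7m^{(4)}}{48w}\right),\\
\kappa_2qd={}&\kappa_2^2\left(qq'm'+q^2m''+\frac{qm'''}2+\frac{7qm'''}{12w}\right).
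\end{aligned}
$$

Since $q'+q^2=f''/f$, the difference is $B^*$. ∎
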